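\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,geometry}
\usepackage[colorlinks=true]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{lem*}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\VV}{V_{\lambda}^{k}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{Histogram Binning Suffices for\\ Multiclass Calibration under $\ell_p$ Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bairaktari and Nguyen proved that, for every $p>1$, a multiclass predictor can be calibrated under $\ell_p$ error from polynomially many samples, with little increase in its squared error. Their algorithm repeatedly corrects and merges bins, and its analysis relies on differential privacy. We prove their theorem with a one-step algorithm: in every bin that receives enough samples, predict the average label. The analysis rests on an elementary property of the binomial distribution, which keeps the estimation errors of different bins from piling up. The simpler proof also gives stronger bounds. The sample complexity no longer depends on the number of classes, and the logarithmic factors in the error parameter disappear from both the sample complexity and the loss in accuracy.
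\end{abstract}

\section{Introduction}

A predictor is calibrated if its outputs can be read as probabilities: among the inputs that receive a given prediction, the labels follow that prediction. To measure this property, one usually divides the possible predictions into bins and compares predictions with labels inside each bin. With $k$ classes there are very many bins, and natural notions of calibration take exponentially many samples in $k$ even to test \cite{GHR24}. Polynomially many samples do suffice if one asks only that each bin, weighted by its mass, has small error \cite{HJZ23,DLLT23}.

Bairaktari and Nguyen \cite{BN25} introduced the $\ell_p$ calibration error, which is the $\ell_p$ norm of the mass-weighted errors of all bins and classes. They studied how to turn a given predictor into one that has $\ell_p$ calibration error at most $\varepsilon$ and is almost as accurate. Write
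\[
\beta=\frac{\varepsilon^{p/(p-1)}}{2^{1/(p-1)}},
\]
with $\beta=\varepsilon$ when $p=\infty$. Their main theorem states that, for every $p>1$, this can be done with probability $1-\delta$, in polynomial time and $O(\beta^{-2})$ correction steps, from
\[
O\left(\frac{1}{\beta^{2}}\log^{3}\left(\frac1\beta\right)\log\left(\frac{k}{\beta\delta}\right)\right)
\]
samples, while the squared error grows by $O(\beta\log(1/\beta))$.

In this work, we give a short proof of that theorem by analyzing histogram binning \cite{ZE01}, restricted to the bins that are well represented in the sample. The proof yields the following stronger statement.

\begin{thm}[Informal version of Theorem \ref{thm:main}]
Given a $k$-class predictor $f$ and $O(\beta^{-2}\log(2/\delta))$ samples, one round of histogram binning produces in polynomial time a predictor that, with probability at least $1-\delta$, has:
\begin{enumerate}
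\item $\ell_p$ calibration error no larger than $\varepsilon$, and
\item squared error no larger than that of $f$ plus $3\beta$.
\end{enumerate}
\end{thm}

\subsection{Our techniques}

We keep two observations from \cite{BN25}. It is enough to make the error of each bin and class at most $\beta$, and bins of mass well below $\beta$ can be left alone. In each of the remaining $O(1/\beta)$ bins, we replace the prediction by the empirical mean label.

The difficulty is that calibration is measured on the bins of the \emph{new} predictor. Many empirical means may land in the same bin, where their estimation errors add up. These errors need not cancel, because they are also what decides where each mean lands. Guarding against every set of bins that might collide costs about $\beta^{-3}$ samples. To avoid this cost, the algorithm of \cite{BN25} merges colliding bins and corrects them again, which can cause further collisions. This leads to a potential argument for termination, a charging argument for the merges, a dyadic hierarchy of sample pools, and the transfer theorem of \cite{JLNRSS20} for differentially private estimates.

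We show that collisions need no repair. If an empirical mean has standard deviation $\sigma$ in some coordinate, its error there is about $\sigma$. However, it is also spread over a range of length about $\sigma$, so it hits a given interval of length $\beta$ with probability at most about $\beta/\sigma$. The expected error that it brings into any one bin is therefore $O(\beta)$, whatever the value of $\sigma$. Lemma \ref{lem:binomial} makes this precise, using the fact that binomial probabilities decrease away from the mean. Once we condition on the bin of every sample, the empirical means are independent, and a standard concentration inequality finishes the proof.

\subsection{Related work}

The closest work is \cite{BN25}, and we know of no other proof of its main theorem. The problem, the error measure, the restriction to bins of large mass, and the passage from the maximum error to the $\ell_p$ error all come from that paper. The case $p=\infty$ had been studied in \cite{HJZ23,DLLT23}, without the requirement of preserving the accuracy of a given predictor.

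Histogram binning is due to Zadrozny and Elkan \cite{ZE01}. Finite-sample calibration guarantees for binning appear in \cite{KLM19,GPR20,GR21}, and its effect on the squared error is studied in \cite{KLM19,SSH23}. Conditioning on the bins of the samples and decomposing the squared error around the bin means are standard steps in this literature. Those analyses bound the calibration error through the size of the estimation errors, which is about $\sqrt\beta$ per bin with our number of samples. Our addition is to bound how much of this error can arrive in a single bin of the output. In a similar spirit, Blanc \cite{Blanc23} showed that subsampling noise can take the place of added noise in adaptive data analysis, although we do not use his results.

Recent work determines optimal rates for multicalibration \cite{CLNR26} and for online recalibration with binary labels \cite{HTY26}. These results concern different settings and error measures.

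\section{Preliminaries}\label{sec:prelim}

Let $D$ be a distribution over examples $(x,y)$, where $x\in\mathcal X$ and the label $y$ is one of $k$ classes, written as a standard basis vector of $\R^k$. A $k$-class predictor is a map from $\mathcal X$ to the probability simplex $\Delta_k$. The symbols $\E_D$ and $\P_D$ refer to a fresh example, with the predictor held fixed. The norm $\|\cdot\|$ is Euclidean, and matrices are treated as vectors of their entries.

We use the discretization of \cite{BN25}. For $\lambda\in\N^+$ and $u\in\Delta_k$, let $R(u)_j=\lfloor\lambda u_j\rfloor/\lambda$ for every $j\in[k]$. The elements of the finite set $\VV=R(\Delta_k)$ are called bins. Thus $R(u)=v$ means that $u_j\in[v_j,v_j+1/\lambda)$ for every $j$.

We say that a random vector $X$ has \emph{scale} $s>0$ if $\E\exp(\|X\|^2/s)\le e$. A random unit vector has scale $1$. If $X$ has scale $s$, then it also has every larger scale, $cX$ has scale $c^2s$ for $c>0$, and Markov's inequality gives
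\begin{equation}\label{eq:tail}
\P\left[\|X\|^2>s\ln(e/\eta)\right]\le\eta\qquad\text{for all }\eta\in(0,1).
\end{equation}

We need two standard facts. The first is a vector form of Hoeffding's inequality; see \cite[Theorem 2.1]{JN08} for a more general tail bound. For completeness, Appendix \ref{app:prelim} proves it in the form stated here.

\begin{lem}\label{lem:conc}
Let $K=64$. If $X_1,\dots,X_m$ are independent random vectors in $\R^d$ with scales $s_1,\dots,s_m$, then $\sum_i(X_i-\E X_i)$ has scale $K\sum_i s_i$.
\end{lem}

The second is the classical location of the median of a binomial distribution.

\begin{lem}[\cite{KB80}]\label{lem:median}
If $Z\sim\Bin(N,q)$, then $Z$ has a median between $\lfloor Nq\rfloor$ and $\lceil Nq\rceil$. In particular, $\P[Z>\lceil Nq\rceil]\le1/2$.
\end{lem}

\section{Multiclass Calibration by Histogram Binning}\label{sec:main}

We begin by recalling the error measure.

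\begin{defn}[\cite{BN25}]
For a $k$-class predictor $h$, a bin $w\in\VV$ and a class $j\in[k]$, let
\[
\Err(h,w,j)=\bigl|\E_D\left[(h(x)_j-y_j)\,\one[R(h(x))=w]\right]\bigr|.
\]
The $\ell_p$ calibration error $\Err_p(h)$ is the $\ell_p$ norm of $(\Err(h,w,j))_{w\in\VV,\,j\in[k]}$.
\end{defn}

As in \cite{BN25}, the error is measured at granularity $\lambda=\lceil1/\beta\rceil$.

\begin{thm}\label{thm:main}
Let $p\in(1,\infty]$, $\varepsilon,\delta\in(0,1)$ and $k\in\N^+$. Set $\beta=\varepsilon^{p/(p-1)}2^{-1/(p-1)}$ and $\lambda=\lceil1/\beta\rceil$. Given any predictor $f:\mathcal X\to\Delta_k$, Algorithm \ref{alg:main} draws
\[
n=O\left(\frac{\log(2/\delta)}{\beta^2}\right)
\]
samples from $D$ and corrects at most $8/\beta$ bins, once each, using $n$ evaluations of $f$ and $O(nk\log n)$ further operations. With probability at least $1-\delta$, its output $h:\mathcal X\to\Delta_k$ satisfies
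\[
\Err_p(h)\le\varepsilon\qquad\text{and}\qquad\E_D\|h(x)-y\|^2-\E_D\|f(x)-y\|^2\le3\beta.
\]
The implied constants are absolute.
\end{thm}

For fixed $p$, the running time is polynomial in $k$, $1/\varepsilon$ and $\log(1/\delta)$, so Theorem \ref{thm:main} implies the main theorem of \cite{BN25}. For $p=\infty$, the sample complexity is optimal up to a constant factor. Indeed, when $k=2$ and $\mathcal X$ is a single point, achieving $\Err_\infty(h)\le\varepsilon$ means estimating the bias of a coin to within $\varepsilon$, which is well known to take $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples for small $\varepsilon$ and $\delta$.

\begin{algorithm}[H]
\caption{Histogram Binning with a Threshold}\label{alg:main}
\textbf{Input:} predictor $f$, parameters $\beta$ and $\delta$, rounding map $R$ with $\lambda=\lceil1/\beta\rceil$.
\begin{enumerate}
\item Set $\tau\gets\beta/8$, $L\gets\ln(3e/\delta)$ and $n\gets\lceil2K^2L/\tau^2\rceil$.
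\item Draw independent samples $(x_1,y_1),\dots,(x_n,y_n)$ from $D$, and let $b_i\gets R(f(x_i))$.
\item Let $N_v\gets|\{i:b_i=v\}|$ and $B\gets\{v:N_v\ge\tau n\}$.
\item For each $v\in B$, let $\hat q_v\gets\frac1{N_v}\sum_{i:\,b_i=v}y_i$.
\end{enumerate}
\textbf{Output:} $h(x)=\begin{cases}\hat q_{R(f(x))}&\text{if }R(f(x))\in B,\\ f(x)&\text{otherwise.}\end{cases}$
\end{algorithm}

The analysis has three parts. Lemmas \ref{lem:binomial} and \ref{lem:events} control the estimation errors, Lemma \ref{lem:accuracy} bounds the squared error of $h$, and Lemma \ref{lem:calibration} bounds its calibration error. Their proofs appear in the Appendix.

\subsection{Correctness of Estimates}\label{subsec:estimates}

Let $\mu_v=\P_D[R(f(x))=v]$ be the mass of bin $v$. When $\mu_v>0$, which almost surely holds for all $v\in B$, let $q_v=\E_D[y\mid R(f(x))=v]$ be its mean label. For $v\in B$, define a matrix $W^v$, with a row for each bin $w$ and a column for each class $j$, by
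\[
W^v_{w,j}=\mu_v\,(\hat q_{v,j}-q_{v,j})\,\one[R(\hat q_v)=w],\qquad\text{and let}\qquad W=\sum_{v\in B}W^v.
\]
In words, $W^v$ places the weighted estimation error of bin $v$ in the row where $\hat q_v$ lands, and $W$ collects the errors that arrive in each bin.

\medskip
\noindent\textbf{Good events:}
\begin{enumerate}
\item Event $A_1$: $\mu_v\le2N_v/n$ for all $v\in B$, and $\mu_v\le2\tau$ for all $v\notin B$.
\item Event $A_2$: $\sum_{v\in B}\mu_v\|\hat q_v-q_v\|^2\le\tau$.
\item Event $A_3$: $|W_{w,j}|\le\beta/2+2\tau$ for all $w\in\VV$ and $j\in[k]$.
\end{enumerate}

The next lemma is the heart of the proof. It bounds the expected error that an empirical mean carries into a short interval, and its right-hand side has no term of order $1/\sqrt N$.

\begin{lem}\label{lem:binomial}
Let $\hat q=Z/N$, where $Z\sim\Bin(N,q)$ and $N\ge1$. For every interval $I$ of length $\ell$,
\[
\E\bigl[\,|\hat q-q|\,\one[\hat q\in I]\,\bigr]\le\frac\ell2+\frac3{2N}.
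\]
\end{lem}

Lemma \ref{lem:binomial} bounds every entry of the expectation of $W$. Lemma \ref{lem:conc} bounds the fluctuations of the counts, of the empirical means, and of $W$. Since it does not depend on the dimension, we need no union bound over bins or classes.

\begin{lem}\label{lem:events}
With probability at least $1-\delta$, the events $A_1$, $A_2$ and $A_3$ all hold.
\end{lem}

\subsection{Accuracy of the New Predictor}\label{subsec:accuracy}

The mean label $q_v$ is the best constant prediction on bin $v$, and $f$ is nearly constant there. Hence $h$ can lose accuracy only through the width of the bins and the distance from $\hat q_v$ to $q_v$.

\begin{lem}\label{lem:accuracy}
If $A_2$ holds, then $\E_D\|h(x)-y\|^2-\E_D\|f(x)-y\|^2\le3\beta$.
\end{lem}

\subsection{Calibration Error and Running Time}\label{subsec:calibration}

A bin $w$ of the new predictor receives the corrected bins whose empirical means land in it, and their total error is row $w$ of $W$. The only uncorrected bin that it can receive is $w$ itself.

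\begin{lem}\label{lem:calibration}
If $A_1$ and $A_3$ hold, then $\Err_p(h)\le\varepsilon$.
\end{lem}

The counts $N_v$ sum to $n$, so $|B|\le1/\tau=8/\beta$. Sorting $b_1,\dots,b_n$ lexicographically and scanning the result gives $B$ and all the vectors $\hat q_v$ in $O(nk\log n)$ operations. Each $\hat q_v$ is an average of labels, so $h$ takes values in $\Delta_k$. Together with Lemmas \ref{lem:events}, \ref{lem:accuracy} and \ref{lem:calibration}, this proves Theorem \ref{thm:main}.

\section{Conclusion}

We showed that one round of histogram binning calibrates a multiclass predictor under $\ell_p$ error and nearly preserves its squared error. The sampling noise of the empirical means spreads their errors over many bins, which makes merging and adaptive estimation unnecessary. The resulting sample complexity is optimal for $p=\infty$. We leave open the optimal dependence on $\varepsilon$ for finite $p$.

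\appendix

\section{Proofs from Section \ref{sec:prelim}}\label{app:prelim}

The argument in this section is standard. It combines Yurinskii's martingale \cite{Yur74} with a familiar bound on moment generating functions, used for example in \cite{NJLS09}.

\begin{lem*}[Lemma \ref{lem:conc} restated]
Let $K=64$. If $X_1,\dots,X_m$ are independent random vectors in $\R^d$ with scales $s_1,\dots,s_m$, then $\sum_i(X_i-\E X_i)$ has scale $K\sum_i s_i$.
\end{lem*}

\begin{proof}
Rescale so that $\sum_is_i=1$, and let $Y=\sum_i(X_i-\E X_i)$. Jensen's inequality gives $\E\|X_i\|^2\le s_i$. By independence $\E\|Y\|^2\le1$, and so $\E\|Y\|\le1$.

Let $\E_i$ denote expectation given $X_1,\dots,X_i$. Write $Z=\|Y\|-\E\|Y\|=\sum_iZ_i$, where $Z_i=\E_i\|Y\|-\E_{i-1}\|Y\|$. Replacing $X_i$ by an independent copy $X_i'$ changes $\|Y\|$ by at most $\|X_i\|+\|X_i'\|$, so $|Z_i|\le\|X_i\|+\sqrt{s_i}$. Hence $Z_i^2\le2\|X_i\|^2+2s_i$, and Jensen's inequality gives $\E_{i-1}\exp(Z_i^2/(4s_i))\le e$.

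For $t\in\R$, put $\theta=4t^2s_i$. We claim that $\E_{i-1}e^{tZ_i}\le e^\theta$. If $\theta\le1$, this follows from the inequality $e^u\le u+e^{u^2}$, the identity $\E_{i-1}Z_i=0$, and Jensen's inequality. If $\theta>1$, it follows from $tZ_i\le\theta/2+Z_i^2/(8s_i)$ and Jensen's inequality. Applying the claim for $i=m,\dots,1$ yields $\E e^{tZ}\le e^{4t^2}$.

Now take $t=g/4$ for an independent standard Gaussian $g$. Then $\E e^{Z^2/32}=\E e^{gZ/4}\le\E e^{g^2/4}=\sqrt2$. Since $\|Y\|^2\le2Z^2+2$, we get $\E e^{\|Y\|^2/64}\le\sqrt2\,e^{1/32}<e$.
\end{proof}

\section{Proofs from Subsection \ref{subsec:estimates}}

\begin{lem*}[Lemma \ref{lem:binomial} restated]
Let $\hat q=Z/N$, where $Z\sim\Bin(N,q)$ and $N\ge1$. For every interval $I$ of length $\ell$,
\[
\E\bigl[\,|\hat q-q|\,\one[\hat q\in I]\,\bigr]\le\frac\ell2+\frac3{2N}.
\]
\end{lem*}

\begin{proof}
We may assume $0<q<1$, since otherwise $\hat q=q$. Let $m=Nq$ and $P_a=\P[Z=a]$. We claim that
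\begin{equation}\label{eq:point}
(|a-m|-1)\,P_a\le\tfrac12\qquad\text{for all }a\in\{0,\dots,N\}.
\end{equation}
Replacing $Z$ by $N-Z$ if necessary, assume $a\ge m$. For integers $i$ with $m\le i<N$,
\[
\frac{P_{i+1}}{P_i}=\frac{(N-i)q}{(i+1)(1-q)}\le\frac m{i+1}<1.
\]
Thus each integer in $(\lceil m\rceil,a]$ has probability at least $P_a$, and Lemma \ref{lem:median} gives
\[
(a-m-1)P_a\le(a-\lceil m\rceil)P_a\le\P[Z>\lceil m\rceil]\le\tfrac12.
\]
This proves \eqref{eq:point}. At most $N\ell+1$ integers $a$ satisfy $a/N\in I$. Summing \eqref{eq:point} over those in $\{0,\dots,N\}$,
\[
\E\bigl[\,|Z-m|\,\one[Z/N\in I]\,\bigr]\le\frac{N\ell+1}2+1.
\]
Dividing by $N$ completes the proof.
\end{proof}

\begin{lem*}[Lemma \ref{lem:events} restated]
With probability at least $1-\delta$, the events $A_1$, $A_2$ and $A_3$ all hold.
\end{lem*}

\begin{proof}
By \eqref{eq:tail}, a vector of scale $s$ has squared norm at most $sL$, except with probability $\delta/3$. We use this once for each event, recalling that $n\ge2K^2L/\tau^2$.

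\emph{Event $A_1$.} The vector $(N_v/n)_{v\in\VV}$ is an average of $n$ independent unit vectors, each with mean $(\mu_v)_{v\in\VV}$. By Lemma \ref{lem:conc}, its deviation from this mean has scale $K/n$. So, except with probability $\delta/3$, every bin satisfies
\[
\mu_v\le N_v/n+\sqrt{KL/n}\le N_v/n+\tau.
\]
This implies $A_1$, because $N_v/n\ge\tau$ exactly when $v\in B$.

The sequence $b_1,\dots,b_n$ determines the counts $N_v$, the set $B$, and whether $A_1$ holds. For the rest of the proof, condition on any value of this sequence that has positive probability and satisfies $A_1$. Assume $B\neq\emptyset$, since otherwise $A_2$ and $A_3$ are trivial. The labels $y_i$ are now independent, with means $q_{b_i}$. Therefore, the errors $d_v=\hat q_v-q_v$ for $v\in B$ are independent, and $N_v\hat q_{v,j}\sim\Bin(N_v,q_{v,j})$. By Lemma \ref{lem:conc}, $d_v$ has scale $K/N_v$.

\emph{Event $A_2$.} Set $d_v=0$ for $v\notin B$, so that every $d_v$ has scale $s=K/(\tau n)$. By convexity,
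\[
\E\exp\Bigl(\sum_v\mu_v\|d_v\|^2/s\Bigr)\le\sum_v\mu_v\,\E\exp\bigl(\|d_v\|^2/s\bigr)\le e.
\]
That is, the concatenation of the vectors $\sqrt{\mu_v}\,d_v$ has scale $s$. Except with probability $\delta/3$, we get $\sum_v\mu_v\|d_v\|^2\le KL/(\tau n)\le\tau$.

\emph{Event $A_3$.} If $R(\hat q_v)=w$, then $\hat q_{v,j}$ lies in $[w_j,w_j+1/\lambda)$, an interval of length at most $\beta$. By Lemma \ref{lem:binomial}, for all $w$ and $j$,
\[
|\E W_{w,j}|\le\sum_{v\in B}\mu_v\Bigl(\frac\beta2+\frac3{2N_v}\Bigr)\le\frac\beta2+\frac3{2\tau n}\le\frac\beta2+\tau.
\]
The matrices $W^v$ are independent, because $W^v$ is a function of $\hat q_v$ alone. One row of $W^v$ equals $\mu_vd_v$ and the others vanish, so $\|W^v\|=\mu_v\|d_v\|$. Hence $W^v$ has scale $K\mu_v^2/N_v$, which is at most $2K\mu_v/n$ by $A_1$. By Lemma \ref{lem:conc}, $W-\E W$ has scale $2K^2/n$. Except with probability $\delta/3$, we get
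\[
\|W-\E W\|\le\sqrt{2K^2L/n}\le\tau,
\]
and then every entry of $W$ has absolute value at most $\beta/2+2\tau$.

The three failure probabilities add up to at most $\delta$.
\end{proof}

\section{Proofs from Subsection \ref{subsec:accuracy}}

\begin{lem*}[Lemma \ref{lem:accuracy} restated]
If $A_2$ holds, then $\E_D\|h(x)-y\|^2-\E_D\|f(x)-y\|^2\le3\beta$.
\end{lem*}

\begin{proof}
Fix $v\in B$, and let $\E_v$ denote expectation over a fresh example conditioned on $R(f(x))=v$. Expanding around $q_v=\E_v[y]$ gives
\begin{align*}
\E_v\|h(x)-y\|^2&=\E_v\|q_v-y\|^2+\|\hat q_v-q_v\|^2,\\
\E_v\|f(x)-y\|^2&\ge\E_v\|q_v-y\|^2-2\,\E_v\langle f(x)-q_v,\,y-q_v\rangle.
\end{align*}
The vector $y-q_v$ has mean zero, and the coordinates of $f(x)-v$ lie in $[0,\beta]$. Therefore,
\[
\E_v\langle f(x)-q_v,\,y-q_v\rangle=\E_v\langle f(x)-v,\,y-q_v\rangle\le\E_v\langle f(x)-v,\,y\rangle\le\beta.
\]
So the conditional squared error on bin $v$ grows by at most $\|\hat q_v-q_v\|^2+2\beta$. On the bins outside $B$, we have $h=f$. Summing with weights $\mu_v$ and using $A_2$, the total increase is at most $\tau+2\beta\le3\beta$.
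\end{proof}

\section{Proofs from Subsection \ref{subsec:calibration}}

\begin{lem*}[Lemma \ref{lem:calibration} restated]
If $A_1$ and $A_3$ hold, then $\Err_p(h)\le\varepsilon$.
\end{lem*}

\begin{proof}
Fix $w\in\VV$ and $j\in[k]$. Splitting according to the value of $R(f(x))$,
\begin{align*}
&\E_D\bigl[(h(x)_j-y_j)\,\one[R(h(x))=w]\bigr]\\
&\qquad=W_{w,j}+\one[w\notin B]\;\E_D\bigl[(f(x)_j-y_j)\,\one[R(f(x))=w]\bigr].
\end{align*}
The last term has absolute value at most $\one[w\notin B]\,\mu_w$, which is at most $2\tau$ by $A_1$. With $A_3$, we obtain
\[
\Err(h,w,j)\le\beta/2+4\tau=\beta.
\]
This settles the case $p=\infty$. For finite $p$, we interpolate as in \cite{BN25}. Since $h(x)$ and $y$ lie in $\Delta_k$, we have $\sum_{w,j}\Err(h,w,j)\le\E_D\|h(x)-y\|_1\le2$. Hence
\[
\Err_p(h)^p\le\beta^{p-1}\sum_{w,j}\Err(h,w,j)\le2\beta^{p-1}=\varepsilon^p.\qedhere
\]
\end{proof}

\end{document}
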